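# The Price of Capping In-Degrees in Node-Level Differentially Private Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often trained with node-level differential privacy in two stages. A sampler first cuts every in-degree down to $K$, so that a node occurs in at most $N(K,r)=1+K+\dots+K^r$ training subgraphs of an $r$-layer model. DP-SGD then adds noise proportional to this count. However, removing a node can also change which edges the sampler keeps for *other* nodes. We show that this effect is unavoidable, and we determine its size. On graphs with $n$ nodes, every sampler that keeps a constant fraction of the edges allowed by the cap forces the noise to grow as $\sqrt n$. We match this bound with a polynomial-time sampler based on submodular minimization. For fixed $K$, among samplers that leave nodes of in-degree at most $K$ intact, the optimal replacement for $N(K,r)$ is $\Theta(N(K,r-1)\sqrt n)$.

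## 1 Introduction

A GNN computes its prediction at a node from the data of nearby nodes. When nodes represent people, one person's features and connections therefore enter the gradients of many others. Node-level differential privacy asks that the trained model hide all of this influence at once.

Daigavane et al. (2021) proposed a method for this task, called DP-GNN. It subsamples the edges until every in-degree is at most $K$, leaves out-degrees unrestricted, and runs DP-SGD on the resulting $r$-hop subgraphs. Each node occurs in at most $N(K,r)$ subgraphs, and the noise is calibrated to that number.

The analysis assumes that removing a node changes only the subgraphs in which it occurs. But nodes compete for the $K$ slots at each of their out-neighbors. When one node leaves, its competitors gain edges, and their subgraphs change too. For the sampler of DP-GNN, $\Omega(n)$ subgraphs can change in this way (Section 6).

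In this work, we ask how much a better sampler can recover. We give two results.

- **A lower bound for every sampler.** If a sampler keeps a constant fraction of the edges that the cap permits, then removing one node can change $\Omega(\sqrt n)$ subgraphs. The change is visible in the final parameters of a one-parameter GNN. Hence no sharper privacy accounting can avoid noise of order $\sqrt n$.
- **A sampler that attains the bound.** It keeps 99% of the permitted edges in expectation on every directed graph. With overwhelming probability, removing a node changes only $O(N(K,r-1)\sqrt{Kn})$ of its subgraphs.

These results determine the best dependence on the number of nodes and on the depth. A gap of $\sqrt{K\log K}$ remains.

## 2 Related Work

DP-SGD (Song et al., 2013; Bassily et al., 2014; Abadi et al., 2016) was combined with in-degree sampling by Daigavane et al. (2021). Sajadmanesh et al. (2023) reuse this sampling step. Xiang et al. (2024) warn that trimming a graph is itself sensitive to the presence of a node. Ganesh et al. (2025) meet the same difficulty for examples shared by several users, and avoid it by treating the sharing pattern as public.

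The instability of particular truncation rules has long been known (Kasiviswanathan et al., 2013; Blocki et al., 2013). Raskhodnikova and Smith (2016) use convex optimization over flows to obtain a stable degree list, which is close in spirit to our sampler. Recently, Aden-Ali et al. (2026) gave randomized degree-bounding projections whose output distributions are stable, and Bobocea and Smith (2026) gave a fully node-private gradient descent method. These works limit the total degree of a node, whereas the samplers studied here limit only the in-degree. Fleming and Yoshida (2024) prove polynomial sensitivity lower bounds for other optimization problems using PCP techniques. For in-degree samplers, we know of no earlier lower bound that grows with $n$ and covers all samplers, and no earlier sublinear upper bound.

Our lower bound is a fingerprinting argument (Bun et al., 2014). Comparing the target with an independent reference individual follows Dwork et al. (2015). Here the role of accuracy is played by the conflict between keeping edges and respecting the cap. Our sampler uses the nested minimizers of a submodular function (Topkis, 1978; Fujishige, 1980) and bottom-$K$ sampling (Broder, 1997).

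## 3 Problem Formulation and Preliminaries

A graph dataset $G$ is a directed graph $(V,E)$ on $n$ nodes, with a feature vector and a label at each node. Every node is a training node. An edge $(u,v)$ means that $u$ aggregates from $v$. We write $\mathrm{In}(v)$ for the set of in-neighbors of $v$, and $d_v=|\mathrm{In}(v)|$. The dataset $G-z$ is obtained by deleting the node $z$ with its data and edges.

For $H\subseteq E$, the *edgelist* of $u$ is $H(u)=\{v:(u,v)\in H\}$. The *training subgraph* $S_u$ is the depth-$r$ tree obtained by following edgelists from $u$, where $r\ge1$. The gradient at $u$ depends only on the parameters and on $S_u$ with its data. Throughout, $1\le K\le n$ and $N(K,r)=\sum_{i=0}^rK^i$. We set $N(0,r)=1$.

**Definition 1 (Samplers).** A **$K$-capping sampler** is a randomized map from a graph dataset to a set $H\subseteq E$ in which all in-degrees are at most $K$. It may read the whole dataset and may know $n$, but it does not see the model.

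- It is **$c$-retaining**, for $c\in(0,1]$, if $\mathbb E|H|\ge c\sum_v\min(K,d_v)$ on every input.
- It is **$k$-lossless**, for an integer $0\le k\le K$, if it always keeps every edge into a node with $d_v\le k$.

The sum $\sum_v\min(K,d_v)$ is the largest number of edges that the cap permits. Every sampler is $0$-lossless.

The sampler of Daigavane et al. selects each edge into $v$ independently with probability $\min\{1,K/(2d_v)\}$. It discards all of them if more than $K$ are selected. It is $\lfloor K/2\rfloor$-lossless. It is also $\frac14$-retaining, because by Markov's inequality a selected edge is discarded with probability at most $\frac12$.

**DP-GNN** draws $H$ from a sampler and then performs $T$ iterations. Iteration $t$ draws a uniformly random set $\mathcal B_t$ of $m\le n-1$ nodes and sets

$$\tilde{\mathbf u}_t=\sum_{u\in\mathcal B_t}\mathrm{Clip}_C\big(\nabla\ell(\Theta_{t-1};S_u)\big)+\mathcal N(0,\sigma^2\mathbb I),\qquad \Theta_t=\Theta_{t-1}-\frac{\eta}{m}\tilde{\mathbf u}_t .$$

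Here $\mathrm{Clip}_C$ is projection onto the ball of radius $C$, and $\eta>0$ is the learning rate. We write $q=m/n$.

**Definition 2 (Node-Level Privacy).** Distributions $P,Q$ are **$(\varepsilon,\delta)$-indistinguishable** if $P(\mathcal E)\le e^\varepsilon Q(\mathcal E)+\delta$ and $Q(\mathcal E)\le e^\varepsilon P(\mathcal E)+\delta$ for all events $\mathcal E$. DP-GNN is **$(\varepsilon,\delta)$-private at size $n$** if the laws of $\Theta_T$ on $G$ and $G-z$ are $(\varepsilon,\delta)$-indistinguishable for every $n$-node dataset $G$, node $z$, $r$-layer model, loss and initialization.

**Definition 3 (Changed Subgraphs).** For edge sets $H$ of $G$ and $H'$ of $G-z$, let $\mathrm{ch}(H,H')$ be the number of nodes whose training subgraphs differ. The node $z$ counts as changed.

Changing $(G,H)$ to $(G-z,H')$ moves the sum of all clipped gradients by at most $2C\cdot\mathrm{ch}(H,H')$. Below, $\kappa$ denotes a sufficiently large absolute constant.

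## 4 Sampling Subgraphs with Stability Constraints

We first show that bounding occurrences makes a sampler unstable.

**Theorem 1 (Every Sampler Changes Many Subgraphs).** *Consider a $K$-capping, $c$-retaining, $k$-lossless sampler. Let $D=N(k,r-1)$ and $n\ge\kappa D^2(K/c)^9$. There are an $n$-node dataset $G$ with in-degrees at most $\lceil4K/c\rceil$ and a node $z$ with the following property. Under every coupling of the outputs $H$ on $G$ and $H'$ on $G-z$,*

$$\mathbb E\,\mathrm{ch}(H,H')\ \ge\ \frac{c^2\,D\sqrt n}{\kappa\sqrt{\ln(2K/c)}} .$$

The proof is in Appendix A. The hard graph is random, with about $\sqrt n$ *readers* that each point to about $\sqrt n$ *sinks*. An edge into a sink of in-degree $K$ must survive fairly often. An edge into a sink of much larger in-degree cannot. So, on average, each additional reader of a sink lowers the survival probability of the other edges into it. A single reader has this effect at about $\sqrt n$ sinks. Its competitors at different sinks are mostly different nodes, so clipping does not limit the total.

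We next construct a sampler that matches this bound. Few nodes can displace many edges, and a submodular minimization identifies them. The remaining nodes get priority for the $K$ slots. A small *reserve* of the disruptive nodes fills the slots that are left over. Sinks of large in-degree can be filled from a sparser reserve, so we treat each scale of in-degree separately.

> **Algorithm 1: PRIORITY-SETS**
>
> **Data:** Graph $G$, public size $n$, cap $K$, integer $\omega\ge2$.
>
> Set $L=\ln(8e\omega)$, $\lambda=\sqrt{KnL}$, $\Delta_i=4^{i+1}\omega K$ and $\lambda_i=2^{-i}\lambda$. The *levels* are $i=0,1,\dots$, up to the first $i$ with $\Delta_i\ge n$. For each level, define
> $$\phi_i(d)=\sum_{j=1}^{\min(d,\,2\Delta_i)}\min(1,K/j),\qquad f_i(A)=\sum_{v}\phi_i\big(|\mathrm{In}(v)\cap A|\big)\quad(A\subseteq V).$$
>
> **Result:** For $\tau\in[\lambda_i,2\lambda_i]$, the largest minimizer $A_i(\tau)$ of $f_i(A)-\tau|A|$.

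Each $\phi_i$ is concave and nondecreasing, so $f_i$ is submodular and nondecreasing. The minimizers of a submodular function are closed under union. The largest one can be found in polynomial time (Grötschel et al., 1981).

> **Algorithm 2: STABLE-EDGELISTS**
>
> **Data:** Graph $G$ and the sets $A_i(\tau)$. All random choices below are independent and uniform.
>
> 1. Each node $u$ draws $x_u\in[0,1]$. The reserve is
> $$W=\{u:\ u\notin A_i(\lambda_i)\text{ and }x_u\le4^{-i}\text{ for some level }i\}.$$
> 2. Each node $v$ draws an ordering of $V$. For each level, it also draws $\tau_{v,i}\in[\lambda_i,2\lambda_i]$ and $\Delta_{v,i}\in\{\Delta_i,\dots,2\Delta_i-1\}$.
> 3. Let $\mathrm{First}_v(I)$ be the first $\min(K,|I|)$ elements of $I$ in the ordering of $v$. Let $\mathrm{Top}_{v,i}(I)=\mathrm{First}_v(I)$ if $|I|\le\Delta_{v,i}$, and $\mathrm{Top}_{v,i}(I)=\emptyset$ otherwise. Set
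> $$Q_v=\bigcup_i\mathrm{Top}_{v,i}\big(\mathrm{In}(v)\cap A_i(\tau_{v,i})\big).$$
> 4. Keep the edges from $\mathrm{First}_v(Q_v)$ to $v$. Then add edges from $\mathrm{In}(v)\cap W$ to $v$, until $v$ has $K$ edges or none remain.
>
> **Result:** The set $H$ of kept edges.

**Theorem 2 (STABLE-EDGELISTS Changes Few Subgraphs).** *Algorithm 2 is $K$-capping and $K$-lossless. Each node $v$ keeps $\min(K,d_v)$ incoming edges with probability at least $1-e^{-\omega K/8}$. For every $n$-node dataset $G$ and node $z$, the outputs on $G$ and $G-z$ can be coupled so that*

$$\mathrm{ch}(H,H')\ \le\ R:=500\,N(K,r-1)\sqrt{Kn\ln(8e\omega)}$$

*with probability at least $1-3e^{-\sqrt{n/K}}$.*

The proof is in Appendix B. Taking $\omega=40$ gives a $0.99$-retaining sampler. Taking $\omega=\lceil16\ln n\rceil$ keeps the largest permitted number of edges with probability at least $1-1/n$, and multiplies $R$ by only $O(\sqrt{\log\log n})$.

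## 5 Learning GNNs on Sampled Subgraphs via DP-SGD

Theorem 1 rules out a privacy proof that counts changed subgraphs and arrives at a bound independent of $n$. One might still hope that the randomness of the sampler or of the batches hides the changes. The next theorem shows that it does not.

**Theorem 3 (Noise Lower Bound for Every Sampler).** *Consider a $K$-capping, $c$-retaining, $k$-lossless sampler, and let $D=N(k,r-1)$. Suppose that $\varepsilon>0$ and*

$$mT\ge n,\qquad \sqrt\delta\le\min\Big\{\varepsilon,\frac{c^2}{\kappa K}\Big\},\qquad n\ge\kappa\, e^{4\varepsilon}D^2(K/c)^9 .$$

*If DP-GNN with this sampler is $(\varepsilon,\delta)$-private at size $n$, then*

$$\sigma\ \ge\ \frac{C\,q\sqrt T}{e^\varepsilon-1}\cdot\frac{c^2\,D\sqrt n}{\kappa\sqrt{\ln(2K/c)}} .$$

*The same holds if the sampler is run afresh in every iteration.*

The condition $mT\ge n$ says that training lasts at least one epoch.

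**Theorem 4 (Privacy Guarantee on All Directed Graphs).** *Let $0<\varepsilon\le1$ and $12e^{-\sqrt{n/K}}\le\delta<1$, and let $R$ be as in Theorem 2. DP-GNN with Algorithm 2 is $(\varepsilon,\delta)$-private at size $n$ whenever*

$$\sigma\ \ge\ \frac{4C\sqrt{T\ln(2/\delta)}}{\varepsilon}\Big(2qR+\ln\frac{4T}{\delta}\Big).$$

Both theorems are proved in Appendix C.

**Remark 1**: Take $k=K$, a constant $c<1$ and $\varepsilon\le1$, and suppose $qR\ge\ln(4T/\delta)$. The two bounds then differ by a factor $O(\sqrt{K\ln(2K)\ln(2/\delta)})$. This factor does not depend on $n$, $r$, $q$, $T$ or $\varepsilon$.

**Remark 2**: Daigavane et al. state their guarantee in terms of Rényi privacy. An $(\alpha,\gamma)$ Rényi guarantee implies $(\gamma+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-privacy for every $\delta\in(0,1)$ (Mironov, 2017, Proposition 3). So the $\sqrt n$ lower bound holds for every fixed $(\alpha,\gamma)$ as well.

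**Remark 3**: Moderate slack does not help. Fix $\varepsilon$ and let $\delta\le1/n$. With $K=n^{o(1)}$ and $c=n^{-o(1)}$, Theorem 3 still gives $\sigma\ge Cq\sqrt T\,n^{1/2-o(1)}$.

**Remark 4**: Theorem 3 is a bound on this training method, not on all private learners. It does not apply when the edges are public, or when privacy is required only for inputs that already satisfy the cap. It also does not cover samplers that impose a small cap on out-degrees, since these discard almost all edges of the hard graphs. Its constants are large, so it makes no numerical claim about benchmark datasets.

## 6 Comparison of Samplers

The original sampler is far from optimal, even on graphs that need no sampling.

**Proposition 5 (The Original Sampler Needs Linear Noise).** *Fix $K\ge2$, and let $n\to\infty$ with $n\equiv1\pmod K$ and $mT\ge n$. Run DP-GNN with the sampler of Daigavane et al. and $\sigma=o(Cq\sqrt T\,n)$. There are a model and datasets $G$, $G-z$ with in-degrees at most $K$ such that $\Theta_T$ distinguishes the two datasets with probability tending to $1$.*

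The proof is in Appendix D. Thus Theorem 1 of Daigavane et al. does not hold as stated for that sampler. The step that fails is the count of changed subgraphs in their sensitivity lemma. Table 1 collects the resulting picture.

**Table 1: Worst-case number of changed subgraphs, for fixed $K\ge2$, fixed $c<1$ and large $n$.**

| Sampler | Inputs | Changed subgraphs |
|---|---|---|
| None | in-degrees at most $K$ | at most $N(K,r)$ |
| Daigavane et al. | in-degrees at most $K$ | $\Omega(n)$ |
| Any $c$-retaining | all | $\Omega(\sqrt n)$ |
| Any $c$-retaining and $K$-lossless | all | $\Omega(N(K,r-1)\sqrt n)$ |
| **STABLE-EDGELISTS** | all | $O(N(K,r-1)\sqrt n)$ |

## 7 Conclusions and Future Work

We showed that a bound on occurrences does not give a comparable bound on sensitivity. For samplers that cap in-degrees and keep a constant fraction of the permitted edges, the best possible noise grows as $\sqrt n$. Our sampler achieves this rate on every directed graph. For fixed $q$, $T$, $K$, $r$ and privacy parameters, its noise per coordinate of the averaged gradient vanishes as $n^{-1/2}$.

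Two questions remain open. The first is the exact dependence on $K$. The second is whether the factor $\sqrt{\log\log n}$ is needed in order to keep every permitted edge.

# Appendix

## A Proof that Every Sampler Changes Many Subgraphs

Fix a sampler as in Theorem 1.

**Parameters.** Let

$$J=\Big\lceil\frac{4K}c\Big\rceil,\quad a=\frac{cK}8,\quad b=\Big\lceil\log_2\frac{32J}c\Big\rceil,\quad M=\Big\lceil4K\sqrt{n/b}\Big\rceil,$$

$$s=n-MD,\qquad w=\frac{sa}M,\qquad \Gamma=\frac{c^2}{640}\sqrt{n/b}.$$

Note that $J\le5K/c$ and $b=O(\ln(2K/c))$. For large $\kappa$, the hypothesis on $n$ gives

$$4J\le M\le5K\sqrt{n/b},\qquad MD\le cn/16,\qquad\Gamma\ge2. \tag{1}$$

Consequently,

$$s\ge n/2,\qquad MD\le cs/8,\qquad \frac{c\sqrt{nb}}{80}\le w\le\frac{c\sqrt{nb}}{32}. \tag{2}$$

**The graph.** There are $M$ readers $1,\dots,M$ and $s$ sinks. Each reader is the root of a complete $k$-ary tree of depth $r-1$, with edges directed toward the reader. Each tree has $D$ nodes including the reader, so there are $n$ nodes in total. We also use a *reference reader* $0$, which is not a node of the graph.

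Independently for each sink $v$, draw $j_v\in\{K,\dots,J\}$ with

$$\Pr[j_v=j]=\frac{a(M+1)}{j(j-1)(M+1-j)}\qquad(K<j\le J).$$

These probabilities sum to at most $2a/K=c/4$. The remaining mass goes to $j_v=K$. Let $I_v$ be a uniformly random $j_v$-subset of $\{0,1,\dots,M\}$, and set $\mathrm{In}(v)=I_v\setminus\{0\}$. Features are node identifiers and all labels are equal. This defines $G$.

Let $z$ be an independent, uniformly random reader in $\{1,\dots,M\}$. For each sink, put

$$\xi_v=\mathbf 1[j_v>K]\,\big(\mathbf 1[0\in I_v]-\mathbf 1[z\in I_v]\big),$$

and put $\xi_v=0$ for all other nodes. For $K<j\le J$,

$$\Pr[j_v=j,\ \xi_v=1]=\Pr[j_v=j,\ \xi_v=-1]=\Pr[j_v=j]\,\frac{j(M+1-j)}{(M+1)M}=\frac a{M(j-1)}. \tag{3}$$

**The model.** A fixed encoder maps the identifier $v$ to $\xi_v$. The layers compute

$$y_u^{(0)}=0,\qquad y_u^{(l)}=\sum_{v\in H(u)}\big(\xi_v+y_v^{(l-1)}\big).$$

There is one trainable scalar $\Theta$, initialized at $0$. The loss at $u$ is $C\Theta\,y_u^{(r)}/b$. (If the sampler ignores features, the $\xi_v$ can serve as the features, and the model then does not depend on the instance.)

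The sampler is $k$-lossless, so it keeps every tree edge. All $D$ nodes in the tree of a reader therefore have the same gradient. All other nodes have gradient zero, including the remainder of the tree of $z$ in $G-z$. On either dataset, the sum of all clipped gradients is $CD\cdot F(H)$, where

$$F(H)=\sum_{\text{readers }u}\mathrm{Clip}_1\Big(\frac1b\sum_{v\in H(u)}\xi_v\Big).$$

Expectations below are over both the instance and the sampler. Let $H$ be the output on $G$, and let $d^H_v$ be the in-degree of $v$ in $H$. For $K\le d\le J$, define the survival rate

$$h(d)=\frac1s\sum_{\text{sinks }v}\frac{\mathbb E[d_v^H\mid d_v=d]}{d}.$$

**Lemma 1 (Survival Rates Drop).** $h(K)-h(J)\ge c/4$.

*Proof.* The cap gives $h(J)\le K/J\le c/4$.

For a sink $v$, we have $\Pr[d_v>K]\le c/4$ and $\Pr[d_v<K]\le K/(M+1)\le c/16$. There are at most $MD\le cs/8$ tree edges. Since the sampler is $c$-retaining,

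$$c\,sK\Big(1-\frac c{16}\Big)\ \le\ \mathbb E|H|\ \le\ sK\Big(h(K)+\frac c4+\frac c{16}\Big)+\frac{cs}8 .$$

Dividing by $sK$ gives $h(K)\ge c/2$. ∎

**Lemma 2 (The Target Is Present).** $\mathbb EF(H)\ge\Gamma$.

*Proof.* We first ignore clipping and the term of $z$. Let $e_v$ be the number of edges of $H$ into $v$ from readers other than $z$, and put

$$\Lambda=\sum_{\text{readers }u\ne z}\ \sum_{v\in H(u)}\xi_v=\sum_{\text{sinks }v}\xi_ve_v .$$

Given $(G,H)$, the probability of each outcome of the pair $(\mathbf 1[0\in I_v],\mathbf 1[z\in I_v])$ depends only on $d_v$. Hence, given $d_v$, this pair is independent of $(G,H)$. For $K<j\le J$ there are two cases.

- The event $\{j_v=j,\ \xi_v=1\}$ says that $d_v=j-1$, $0\in I_v$ and $z\notin I_v$. Given this event, $e_v=d^H_v$ has mean $\mathbb E[d_v^H\mid d_v=j-1]$.
- The event $\{j_v=j,\ \xi_v=-1\}$ says that $d_v=j$, $0\notin I_v$ and $z\in I_v$. Given this event and $(G,H)$, the node $z$ is uniform in $\mathrm{In}(v)$. So $e_v$ has mean $\frac{j-1}j\,\mathbb E[d_v^H\mid d_v=j]$.

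By (3) and Lemma 1,

$$\mathbb E\Lambda=s\sum_{j=K+1}^J\frac a{M(j-1)}\,(j-1)\big(h(j-1)-h(j)\big)=w\big(h(K)-h(J)\big)\ge\frac{cw}4 .$$

We now bound the effect of clipping. For a reader $u\ne z$, let $O_u$ be the number of sinks $v$ with $u\in I_v$ and $\xi_v\neq0$. Whatever the sampler does, $|\sum_{v\in H(u)}\xi_v|\le O_u$. So clipping changes the term of $u$ by at most $(O_u-b)_+/b$.

Given $z$, the variable $O_u$ is binomial. By (3), its mean is

$$\mu=s\sum_{j=K+1}^J\frac{2a}{M(j-1)}\cdot\frac{j-1}{M-1}=\frac{2w(J-K)}{M-1}\le\frac{4naJ}{M^2}\le\frac b6 .$$

Since $(O_u-b)_+\le\binom{O_u}{b+1}$,

$$\mathbb E(O_u-b)_+\le\frac{\mu^{b+1}}{(b+1)!}\le\mu\Big(\frac{e\mu}b\Big)^b\le\mu\,2^{-b}.$$

The sum over $u\ne z$ is at most $2wJ2^{-b}\le cw/16$. The term of $z$ in $F$ is at least $-1$. By (1) and (2),

$$\mathbb EF(H)\ge\frac{3cw}{16b}-1\ge\frac32\Gamma-1\ge\Gamma.\qquad∎$$

**Lemma 3 (The Target Is Absent).** *The output $H'$ on $G-z$ satisfies $\mathbb EF(H')=0$ and $\mathbb EF(H')^2\le K^2\sqrt n$.*

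*Proof.* Condition on $z$, on all $j_v$, on all sets $I_v\setminus\{0,z\}$, and on the coins of the sampler. This fixes $G-z$, $H'$ and the support of $\xi$. By the symmetry between $0$ and $z$, the nonzero $\xi_v$ are independent uniform signs. The function $F(H')$ is odd in $\xi$, so its conditional mean is zero.

Each sink has at most $K$ edges in $H'$. Flipping one sign therefore changes $F(H')$ by at most $2K/b$. By the Efron–Stein inequality, the conditional variance is at most $(K/b)^2\,|\mathrm{supp}\,\xi|$. By (3), $\mathbb E|\mathrm{supp}\,\xi|\le2wJ/K$. Using (2),

$$\mathbb EF(H')^2\le2wKJ/b^2\le K^2\sqrt n.\qquad∎$$

**Proof of Theorem 1.** By Lemmas 2 and 3, some fixed instance $(G,z,\xi)$ has $\mathbb EF(H)-\mathbb EF(H')\ge\Gamma$, where the expectations are now over the sampler alone. Under any coupling,

$$CD\,|F(H)-F(H')|\le2C\,\mathrm{ch}(H,H').$$

Hence $\mathbb E\,\mathrm{ch}(H,H')\ge D\Gamma/2$, which gives the stated bound. ∎

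## B Proof that STABLE-EDGELISTS Changes Few Subgraphs

The first lemma says that $\phi_i$ pays for changes in the selected in-neighbors. The second says that a random threshold makes the priority sets stable.

**Lemma 4 (Cost of Enlarging a Set).** *For fixed sets $I\subseteq I'$,*

$$\mathbb E\,\big|\mathrm{Top}_{v,i}(I)\,\triangle\,\mathrm{Top}_{v,i}(I')\big|\le4\big(\phi_i(|I'|)-\phi_i(|I|)\big).$$

*Proof.* By the triangle inequality, it suffices to treat $|I'|=|I|+1=j$. If $j>2\Delta_i$, both outputs are empty. Otherwise there are three cases.

- If $\Delta_{v,i}<j-1$, both outputs are empty.
- If $\Delta_{v,i}=j-1$, they differ in at most $K$ elements. This requires $j>\Delta_i\ge K$, and it has probability at most $1/\Delta_i\le2/j$.
- If $\Delta_{v,i}\ge j$, they differ only when the new element is among the first $K$ of $I'$. This has probability $\min(1,K/j)$, and they then differ in at most two elements.

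The expected difference is therefore at most $4\min(1,K/j)$. ∎

**Lemma 5 (Perturbing a Submodular Function).** *Let $f$ and $f+\psi$ be submodular, where $\psi$ is nondecreasing with values in $[0,p]$. Let $A_\tau$ and $B_\tau$ be the largest minimizers of $f(\cdot)-\tau|\cdot|$ and $(f+\psi)(\cdot)-\tau|\cdot|$, respectively. Then $B_\tau\subseteq A_\tau$. If $\tau$ is uniform on $[\tau_0,2\tau_0]$ with $\tau_0>0$, then*

$$\mathbb E\,[f(A_\tau)-f(B_\tau)]\le2p.$$

*Proof.* Write $A=A_\tau$ and $B=B_\tau$. Submodularity, monotonicity of $\psi$ and optimality of $B$ give, in turn,

$$f(A\cup B)-f(A)\le f(B)-f(A\cap B)\le(f+\psi)(B)-(f+\psi)(A\cap B)\le\tau|B\setminus A|.$$

So $A\cup B$ also minimizes the first objective. Since $A$ is the largest minimizer, $B\subseteq A$.

Let $\Phi(\tau)$ and $\Psi(\tau)$ be the two minimum values. They are continuous and piecewise linear, with slopes $-|A_\tau|$ and $-|B_\tau|$ outside a finite set. Also $0\le\Psi-\Phi\le p$. Therefore

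$$\int_{\tau_0}^{2\tau_0}\big(|A_\tau|-|B_\tau|\big)\,d\tau\le p .$$

Optimality of $A_\tau$ gives $f(A_\tau)-f(B_\tau)\le2\tau_0(|A_\tau|-|B_\tau|)$. Averaging over $\tau$ completes the proof. ∎

Taking $\psi(A)=(\tau-\lambda_i)|A|$ in the first claim shows that

$$A_i(\lambda_i)\subseteq A_i(\tau)\quad\text{for all }\tau\ge\lambda_i. \tag{4}$$

**Proof of Theorem 2.** The cap holds by construction.

*Retention.* Fix $v$, and let $i$ be the first level with $d_v\le\Delta_i$. The cutoff $\Delta_{v,i}$ is then never exceeded. So either $|Q_v|\ge K$, or $Q_v$ contains all of $\mathrm{In}(v)\cap A_i(\tau_{v,i})$. In the second case, (4) shows that every in-neighbor $u$ with $x_u\le4^{-i}$ lies in $Q_v\cup W$.

In both cases, $v$ keeps at least $\min(K,Z)$ edges, where $Z=|\{u\in\mathrm{In}(v):x_u\le4^{-i}\}|$.

If $i=0$, then $Z=d_v$. In particular, the sampler is $K$-lossless. If $i\ge1$, then $d_v>4^i\omega K$, so $Z$ is binomial with mean above $\omega K\ge2K$. A Chernoff bound gives $\Pr[Z<K]\le e^{-\omega K/8}$.

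*Size of the reserve.* We have $\phi_i\le K\ln(2e\Delta_i/K)\le(i+1)KL$. Comparing the minimizer $A_i(\lambda_i)$ with $V$ gives

$$|V\setminus A_i(\lambda_i)|\le f_i(V)/\lambda_i\le(i+1)2^i\lambda .$$

Hence $\mathbb E|W|\le\sum_{i\ge0}(i+1)2^{-i}\lambda=4\lambda$. Membership in $W$ is independent across nodes, so $\Pr[|W|>8\lambda]\le e^{-4\lambda/3}$. The same bound holds for the reserve $W'$ of $G-z$.

*Changes at one level.* Couple the two runs by using the same random choices for every node other than $z$, with the orderings restricted to $V\setminus\{z\}$ in the second run. Primes refer to the run on $G-z$.

We first claim that

$$\phi_i(d)\le2(i+1)\lambda_i\qquad\text{for all }d\le n. \tag{5}$$

For $i=0$, we have $\phi_0(d)\le\min(KL,n)\le\lambda$. A level $i\ge1$ exists only if $4^i\omega K<n$. Since $L\le2\omega$, this gives $KL\le2n4^{-i}$, and so $(KL)^2\le2\lambda_i^2$. This proves (5).

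Now consider the intermediate function

$$g_i(A)=\sum_{v\ne z}\phi_i\big(|\mathrm{In}(v)\cap A|\big)\qquad(A\subseteq V),$$

and let $\bar A_i(\tau)$ be the largest minimizer of $g_i(A)-\tau|A|$. Both runs use perturbations of $g_i$.

- Adding $\phi_i(|\mathrm{In}(z)\cap A|)$ gives $f_i$, whose largest minimizer is $A_i(\tau)$. By (5), this perturbation is at most $2(i+1)\lambda_i$.
- Adding $3\lambda_i\mathbf 1[z\in A]$ excludes $z$ from every minimizer when $\tau\le2\lambda_i$, because $g_i$ is nondecreasing. On sets without $z$, the function $g_i$ equals $f_i'$. So the largest minimizer is $A_i'(\tau)$.

By Lemma 5, both $A_i(\tau)$ and $A_i'(\tau)$ are subsets of $\bar A_i(\tau)$. For each $v\ne z$, condition on $\tau_{v,i}$ and apply Lemma 4 twice, passing through $\mathrm{In}(v)\cap\bar A_i(\tau_{v,i})$. All the $\tau_{v,i}$ have the same law as a uniform $\tau\in[\lambda_i,2\lambda_i]$. Summing over $v$ and using Lemma 5 gives

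$$
\begin{aligned}
&\sum_{v\ne z}\mathbb E\,\Big|\mathrm{Top}_{v,i}\big(\mathrm{In}(v)\cap A_i(\tau_{v,i})\big)\,\triangle\,\mathrm{Top}_{v,i}\big(\mathrm{In}(v)\cap A'_i(\tau_{v,i})\big)\Big|\\
&\qquad\le4\,\mathbb E\big[g_i(\bar A_i(\tau))-g_i(A_i(\tau))\big]+4\,\mathbb E\big[g_i(\bar A_i(\tau))-g_i(A'_i(\tau))\big]\\
&\qquad\le16(i+1)\lambda_i+24\lambda_i .
\end{aligned}
$$

*Changed edgelists.* Summing over levels gives $\sum_{v\ne z}\mathbb E|Q_v\triangle Q_v'|\le112\lambda$. Let

$$X_v=|\mathrm{First}_v(Q_v)\,\triangle\,\mathrm{First}_v(Q'_v)|,\qquad X=\sum_{v\ne z}X_v .$$

Inserting or deleting one element changes $\mathrm{First}_v$ in at most two elements, so $\mathbb EX\le224\lambda$. Each $X_v$ lies in $[0,2K]$ and depends only on the choices of $v$ in Step 2. The $X_v$ are therefore independent, and a Chernoff bound gives $\Pr[X>448\lambda]\le e^{-112\lambda/(3K)}$.

Suppose $u\notin W\cup W'\cup\{z\}$ and $v\ne z$. The first run keeps the edge $(u,v)$ exactly when $u\in\mathrm{First}_v(Q_v)$, and the second run keeps it exactly when $u\in\mathrm{First}_v(Q_v')$. At most $K$ further nodes have a kept edge into $z$. Counting $z$ itself, the number of changed edgelists is at most

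$$|W|+|W'|+X+K+1.$$

We have $1\le K\le\lambda$ and $\lambda/K\ge\sqrt{n/K}$. So this number is at most $500\lambda$ with probability at least $1-3e^{-\sqrt{n/K}}$.

*Changed subgraphs.* The subgraph $S_u$ changes only if $u$ reaches a node with a changed edgelist within $r-1$ steps of $H$. In-degrees in $H$ are at most $K$, so each such node is reached from at most $N(K,r-1)$ nodes. Hence $\mathrm{ch}(H,H')\le500\lambda\,N(K,r-1)=R$. ∎

## C Proofs of the Noise Bounds for DP-GNN

Inequalities of the following kind are standard in fingerprinting arguments.

**Lemma 6.** *If $P$ and $Q$ are $(\varepsilon,\delta)$-indistinguishable laws of a real variable $Y$ with finite second moments, then*

$$|\mathbb E_PY-\mathbb E_QY|\le(e^\varepsilon-1)\,\mathbb E_Q|Y|+\sqrt\delta\Big(\sqrt{\mathbb E_PY^2}+\sqrt{\mathbb E_QY^2}\Big).$$

*Proof.* Identify $P$ and $Q$ with their densities with respect to a common measure. Pointwise,

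$$|P-Q|\le(e^\varepsilon-1)Q+(P-e^\varepsilon Q)_++(Q-e^\varepsilon P)_+ .$$

The last two terms each have integral at most $\delta$, and they are bounded by $P$ and $Q$ respectively. Multiply by $|y|$, integrate, and apply the Cauchy–Schwarz inequality to these two terms. ∎

**Proof of Theorem 3.** Use the random instance and model of Appendix A. Let $H_t$ be the edge set used in iteration $t$. The $H_t$ may be equal or freshly sampled. Define

$$Y=\frac1{qTCD}\sum_{t=1}^T\tilde{\mathbf u}_t,\qquad\bar\sigma=\frac\sigma{q\sqrt T\,CD}.$$

The variable $Y$ is a fixed multiple of $\Theta_T$. Let $P$ and $Q$ be its laws on $G$ and $G-z$, averaged over the instance. Privacy holds for each fixed $(G,z,\xi)$, so $P$ and $Q$ are $(\varepsilon,\delta)$-indistinguishable.

Let $n'\in\{n,n-1\}$ be the size of the input, and condition on the instance and on all $H_t$. The gradients do not depend on $\Theta$, so the conditional mean of $Y$ is

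$$\frac n{n'}\cdot\frac1T\sum_tF(H_t).$$

At most $MD$ nodes have a nonzero gradient, so each batch sum has variance at most $mMDC^2/n'$. Since $mT\ge n$, the conditional variance of $Y$ is at most

$$\frac{n^2M}{mTDn'}+\bar\sigma^2\le2M+\bar\sigma^2 .$$

Put $\nu=4Kn^{1/4}+\bar\sigma$. Lemmas 2 and 3, Jensen's inequality and $|F|\le M\le5K\sqrt n$ give

$$\mathbb E_PY\ge\Gamma,\qquad\mathbb E_QY=0,\qquad\mathbb E_QY^2\le4K^2\sqrt n+2M+\bar\sigma^2\le\nu^2,\qquad\mathbb E_PY^2\le M^2+\nu^2 .$$

Since $\sqrt\delta\le e^\varepsilon-1$, Lemma 6 yields

$$\Gamma\le3(e^\varepsilon-1)\big(4Kn^{1/4}+\bar\sigma\big)+\sqrt\delta\,M .$$

By (1), $M\le3200K\Gamma/c^2$. So the hypothesis on $\delta$ gives $\sqrt\delta M\le\Gamma/4$.

The inequality $12e^\varepsilon Kn^{1/4}\le\Gamma/4$ holds once $n$ exceeds a constant multiple of $e^{4\varepsilon}K^4b^2/c^8$. This follows from the hypothesis on $n$, because $b^2=O(K/c)$.

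We conclude that $\bar\sigma\ge\Gamma/(6(e^\varepsilon-1))$. Substituting the definitions of $\bar\sigma$ and $\Gamma$ gives the theorem. ∎

**Proof of Theorem 4.** Couple the samplers as in Theorem 2. Let $U$ be the set of nodes whose subgraphs change, including $z$. Then $|U|\le R$ except with probability $\delta/4$.

Couple the batches as follows. The run on $G-z$ uses $\mathcal B_t$, except that it replaces $z$, if present, by a uniformly random node outside $\mathcal B_t$. This is a uniformly random $m$-subset of $V\setminus\{z\}$. At any common parameter value, the two sums of clipped gradients differ by at most $2C\rho_t$, where $\rho_t=|\mathcal B_t\cap U|$.

Given $U$, the variable $\rho_t$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). So $\mathbb E e^{\rho_t}\le e^{(e-1)qR}$ when $|U|\le R$. Let $\rho=2qR+\ln(4T/\delta)$. Markov's inequality and a union bound show that all $\rho_t$ are at most $\rho$, except with total probability $\delta/2$.

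Fix any outcome of the samplers and batches with all $\rho_t\le\rho$. The two runs are then adaptive compositions of $T$ Gaussian mechanisms with sensitivity $2C\rho$. In either direction, their Rényi divergence of order $\alpha$ is at most $\alpha\zeta$ (Mironov, 2017), where

$$\zeta=\frac{2TC^2\rho^2}{\sigma^2}\le\frac{\varepsilon^2}{8\ln(2/\delta)} .$$

Optimizing $\alpha$ in the conversion of Remark 2 shows that the runs are $(\varepsilon',\delta/2)$-indistinguishable, with

$$\varepsilon'=\zeta+2\sqrt{\zeta\ln(2/\delta)}\le\varepsilon.$$

Averaging over the coupling and adding its failure probability $\delta/2$ proves the theorem. ∎

## D Proof that the Original Sampler Needs Linear Noise

We prove Proposition 5. Write $n=Ks+1$. Take $s$ sinks, each with $K-1$ in-neighbors of its own, and one further node $z$ that points to every sink. Use the model of Appendix A with $b=D=1$ and $\xi_v=1$ on all sinks. The sum of the clipped gradients is then $C\cdot F$, where $F$ counts the nodes with a nonempty edgelist.

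In $G$, every sink has in-degree $K$, so each edge is kept independently with probability $\frac12$. In $G-z$, each edge is kept independently with probability $K/(2K-2)$. The cap is never exceeded. Hence $\mathbb EF\le(K-1)s/2+1$ on $G$, and $\mathbb EF=Ks/2$ on $G-z$. In particular, at least $s/2-1$ subgraphs change in expectation under every coupling.

Define $Y$ and $\bar\sigma$ as in Appendix C. The two means of $Y$ differ by at least $s/2-1=\Omega(n)$. In both cases, the sampler contributes $O(n)$ to the variance of $Y$, the batches contribute at most $n^2/(mT)\le n$, and the noise contributes $\bar\sigma^2=o(n^2)$. By Chebyshev's inequality, comparing $Y$ with the midpoint of the two means identifies the dataset with probability tending to $1$. ∎
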